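# Worst-Case Limits on Accelerating Cross-Validation in Multinomial Logistic Regression with $\ell_1$-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Obuchi and Kabashima proposed a self-averaging formula for the leave-one-out error of $\ell_1$-regularized multinomial logistic regression. Given the fit, its cost is linear in the dimensionality $N$ and the data size $M$. We determine the worst-case cost of making such a formula reliable when $M$ is proportional to $N$. An estimator receives the exact fit and an approximate spectrum of the data, and may then read entries of the data matrix adaptively. We admit only datasets with asymptotically equal norms and vanishing pairwise correlations, on which the active set never changes and the cubic-cost perturbative formula is accurate.

Suppose that the number of classes is fixed, overlaps are at most $1$ in modulus, leverages are at most $1/2$, and the Hessian has condition number at most $\kappa$. For fixed large $\kappa$ and small $\varepsilon$, additive accuracy $\varepsilon$ takes
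$$N^{2-\Theta\left(1/(\sqrt\kappa\,\log(1/\varepsilon))\right)}$$
entries. Hence no linear-cost formula is consistent on these datasets. Without the bounds on overlaps and leverages, two-class datasets with the same fit can have errors below $\varepsilon$ and above $1/\varepsilon$, and yet be indistinguishable with $N^{2-\gamma}$ reads, for any prescribed $\gamma>0$. The hard datasets are constructed rather than sampled i.i.d., and $N$ runs through powers of four.

## 1 Introduction

Multinomial logistic regression (MLR) is a standard classifier, and its regularization is usually tuned by cross-validation (CV). This paper concerns how cheaply the CV error can be obtained once the model has been fitted.

Let $X\in\mathbb R^{M\times N}$ have rows $\boldsymbol x_\mu$, with labels $y_\mu\in\{1,\dots,L\}$. The weights $\boldsymbol W=(\boldsymbol w_a)_{a=1}^L$ give overlaps $u_{\mu a}=\boldsymbol x_\mu^\top\boldsymbol w_a$, and the full solution $\hat{\boldsymbol W}$ minimizes
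$$\sum_{\mu=1}^M q_\mu(\boldsymbol W)+\lambda\sum_{a=1}^L\|\boldsymbol w_a\|_1,\qquad q_\mu=\log\sum_a e^{u_{\mu a}}-u_{\mu y_\mu}.\tag{1}$$
For $L=2$ we fix $\boldsymbol w_2=0$, as usual. Deleting $q_\mu$ from (1) gives the leave-one-out (LOO) solution $\hat{\boldsymbol W}^{\backslash\mu}$. The quantity to be computed is
$$\epsilon_{\rm LOO}=\frac1M\sum_\mu q_\mu(\hat{\boldsymbol W}^{\backslash\mu}).$$

Obuchi and Kabashima (2018) derived two approximations. The first, ACV, assumes that the active set is unchanged and inverts a Hessian, at cubic cost. The second, the self-averaging ACV (SAACV), uses only the active set, overlaps and labels. It costs $O((N+M)L^3)$ per iteration. They identify two effects that SAACV neglects: correlations among features and heterogeneity among samples. For the latter they propose equalizing norms. For the former they suggest that a simplified adaptive TAP method could yield a better formula, still of linear cost.

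We show that no linear-cost formula can be accurate on all datasets on which ACV is. This remains true when norms are equal and pairwise correlations vanish up to $N^{-1/3}$, and when the spectrum, on which the simplified TAP methods rely, is supplied to the same precision. For bounded overlaps and leverages we also find how far below $N^2$ the cost can go, up to constant factors in the saving in the exponent. These are worst-case statements about computing $\epsilon_{\rm LOO}$ for a given dataset. They do not exclude cheap formulas under a sampling model such as i.i.d. Gaussian data.

Subsequent work on ACV has mainly studied its accuracy (Rad and Maleki, 2020; Stephenson and Broderick, 2020; Auddy et al., 2023). For Gaussian designs and strongly convex penalties, Bellec (2025, 2026) proved that one scalar can replace the sample-dependent coefficients. Wilson et al. (2020) gave counterexamples to particular formulas, and Nobel et al. (2024) accelerated ACV with randomized products that use the whole data matrix. We know of no earlier lower bound on the data read by an arbitrary CV approximation that is handed the fit.

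The closest techniques come from the estimation of spectral quantities. Kong and Valiant (2018) obtained exponents of a similar form for estimating learnability from few samples. Yang (2026) used moment matching and Gaussian smoothing against non-adaptive linear sketches, and Dereziński et al. (2026) proved matrix–vector lower bounds for spectral sums. Our estimators read entries adaptively, and they know the exact solution of an optimization problem involving all of $X$. We handle adaptivity by a martingale argument related to Fourier growth bounds for decision trees (Tal, 2020; Sherstov et al., 2020; Girish et al., 2021). We handle the fit by planting it exactly. The upper bound adapts a sampling scheme of Bravyi et al. (2021).

In sec. 2 we state the results and derive the upper bound. In sec. 3 we construct the hard datasets and prove the lower bounds. Section 4 concludes, and two technical derivations are placed in the appendices.

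## 2 Formulation

### 2.1 Notations

Write $\boldsymbol u_\mu=X^\mu\boldsymbol W$ with $X^\mu\in\mathbb R^{L\times LN}$. At the full solution, let $\hat{\boldsymbol u}_\mu$ be the overlaps, $\boldsymbol p_\mu$ the class probabilities, and $\hat A$ the active set. Put
$$\boldsymbol b^\mu=\boldsymbol p_\mu-\boldsymbol e_{y_\mu},\qquad F^\mu=\operatorname{diag}(\boldsymbol p_\mu)-\boldsymbol p_\mu\boldsymbol p_\mu^\top,\qquad \Phi_\mu=(F^\mu)^{1/2}X^\mu_{*\hat A}.$$
Stacking the $\Phi_\mu$ gives a matrix $\Phi$, and $G=\Phi^\top\Phi$ is the Hessian on the active set. We call $P_\mu=\Phi_\mu G^{-1}\Phi_\mu^\top$ the *leverage* of sample $\mu$. ACV approximates the LOO overlaps $X^\mu\hat{\boldsymbol W}^{\backslash\mu}$ by
$$\hat{\boldsymbol u}_\mu+C_\mu(I-F^\mu C_\mu)^{-1}\boldsymbol b^\mu,\qquad C_\mu=X^\mu_{*\hat A}G^{-1}(X^\mu_{*\hat A})^\top.\tag{2}$$

All limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ may depend on every fixed parameter. Positive constants $c,C$ depend only on $L$ unless stated otherwise, and may change from line to line.

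### 2.2 Statement of results

We call $(X,y,\lambda)$ **$(\alpha,\kappa)$-regular** if $N\le M\le\alpha N$ and the following hold.

- **(R1)** All $|x_{\mu i}|\le\log N$. Every entry of $X^\top X/M-I$ and of $XX^\top/N-I$ is at most $N^{-1/3}$ in modulus.
- **(R2)** The full and LOO solutions are unique, and all have the same active set and signs. For every $\mu$, the vector (2) is within $(\log N)^{-1/2}$ of the LOO overlaps.
- **(R3)** The eigenvalues of $G$ lie in $[\Lambda/\kappa,\Lambda]$ for some $\Lambda>0$.

We call it **mild** if also $|\hat u_{\mu a}|\le1$ and $\|P_\mu\|\le1/2$ for all $\mu,a$.

An **estimator** receives the following information for free:

- $\lambda$, the labels, $\hat{\boldsymbol W}$, all overlaps, and the gradient $\sum_\mu\nabla q_\mu(\hat{\boldsymbol W})$;
- a number $\Lambda$ as in (R3);
- a distribution function uniformly within $N^{-1/3}$ of the empirical distribution function of the eigenvalues of $X^\top X/M$.

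It must work for every admissible choice of the last two items. It then reads entries of $X$, adaptively and possibly at random, and its computation is unrestricted. SAACV for (1) is an estimator that reads no entries, since the mean square of the features cancels from its equations.

**Theorem 1.** *Let $L=2$ and $\gamma,\varepsilon\in(0,1)$. There are $\kappa<\infty$ and, for each large power of four $N$, two random datasets with the following properties.*

1. *W.h.p. both are $(3,\kappa)$-regular and admit the same deterministic free information.*
2. *W.h.p. $\epsilon_{\rm LOO}\le\varepsilon$ for the first and $\epsilon_{\rm LOO}\ge1/\varepsilon$ for the second.*
3. *For any estimator given this information and reading at most $N^{2-\gamma}$ entries, the two output distributions are at total variation distance $o(1)$.*

Let $Q(N)$ be the least number of reads with which an estimator can return $\epsilon_{\rm LOO}$ to within $\varepsilon$, with probability at least $2/3$, on every mild $(\alpha,\kappa)$-regular dataset with $N$ features.

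**Theorem 2.** *For each $L\ge2$ there are $\alpha,\kappa_0,\varepsilon_0,c,C>0$ such that, for fixed $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, and all sufficiently large powers of four $N$,*
$$N^{2-\frac{C}{\sqrt\kappa\log(1/\varepsilon)}}\le Q(N)\le N^{2-\frac{c}{\sqrt\kappa\log(1/\varepsilon)}}.$$

In particular, an estimator whose error tends to zero uniformly on mild $(\alpha,\kappa_0)$-regular datasets must read $N^{2-o(1)}$ entries along this sequence of $N$.

### 2.3 Approximate formula by sampling

We first prove the upper bound of Theorem 2. The argument works for any fixed $\alpha$ and all large $N$, and does not use (R1).

The kernel of $F^\mu$ consists of the constant vectors, which do not affect $q_\mu$, and $\boldsymbol b^\mu$ is orthogonal to it. Let $(F^\mu)^{-1/2}$ denote the pseudo-inverse square root. Up to a constant vector, (2) equals
$$\hat{\boldsymbol u}_\mu+(F^\mu)^{-1/2}P_\mu(I-P_\mu)^{-1}(F^\mu)^{-1/2}\boldsymbol b^\mu.$$
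Write $\mathcal Q_\mu(P_\mu)$ for the loss at these overlaps. On a mild dataset the non-zero eigenvalues of $F^\mu$ are at least $c$. So $\mathcal Q_\mu$ is bounded by $C$ and is $C$-Lipschitz on matrices of norm at most $3/4$.

By (R2), the average of $\mathcal Q_\mu(P_\mu)$ is $\epsilon_{\rm LOO}+o(1)$. Averaging over $\lceil C/\varepsilon^2\rceil$ random samples adds an error of at most $\varepsilon/3$ with probability $5/6$. It therefore suffices to estimate a single $P_\mu$ to within $c\varepsilon$, w.h.p.

The matrix $P_\mu$ is a diagonal block of the projection onto the range of $H=\Phi\Phi^\top/\Lambda$. The non-zero eigenvalues of $H$ lie in $[1/\kappa,1]$. With $T_k$ the Chebyshev polynomial, put
$$\mathcal R(x)=1-\frac{T_k\big((\kappa+1-2\kappa x)/(\kappa-1)\big)}{T_k\big((\kappa+1)/(\kappa-1)\big)}=\sum_{j=1}^k\mathcal R_jx^j.$$
Then $\mathcal R(0)=0$ and $|\mathcal R-1|\le2e^{-2k/\sqrt\kappa}$ on $[1/\kappa,1]$. For $k=\lceil\sqrt\kappa\log(C/\varepsilon)\rceil$, the matrix $\mathcal R(H)$ is within $c\varepsilon/2$ of the projection. It remains to estimate entries of $H^j$, $j\le k$, with error $o(1)$.

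For this we sparsify a vector before each multiplication, following Bravyi et al. (2021). Given $\boldsymbol v\ne0$ of dimension at most $LM$, draw $n_{\rm s}$ independent indices $i_l$ with probabilities $v_i^2/\|\boldsymbol v\|^2$, and set
$$\operatorname{Sp}(\boldsymbol v)=\frac1{n_{\rm s}}\sum_{l=1}^{n_{\rm s}}\frac{\|\boldsymbol v\|^2}{v_{i_l}}\boldsymbol e_{i_l},\qquad\operatorname{Sp}(0)=0.$$
This has mean $\boldsymbol v$, and for $\|\boldsymbol w\|\le1$,
$$\operatorname{Var}\big(\boldsymbol w^\top\operatorname{Sp}(\boldsymbol v)\big)\le\frac{\|\boldsymbol v\|^2}{n_{\rm s}},\qquad\mathbb E\|\operatorname{Sp}(\boldsymbol v)\|^2\le\Big(1+\frac{LM}{n_{\rm s}}\Big)\|\boldsymbol v\|^2.$$

The matrix $H^j$ is a product of $2j$ contractions, each $\Lambda^{-1/2}\Phi$ or its transpose. Apply them in turn to a coordinate vector, sparsifying each time. Any coordinate of the result is an unbiased estimate of an entry of $H^j$. Its error is a sum of $2j$ martingale differences, so its variance is at most
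$$\frac{2k}{n_{\rm s}}\Big(1+\frac{LM}{n_{\rm s}}\Big)^{2k-1}=O(N^{-1/3})\qquad\text{for }n_{\rm s}=\lceil N^{1-1/(3k)}\rceil.$$
Each multiplication needs at most $n_{\rm s}$ rows or columns of $X$, and the number of multiplications does not depend on $N$. The total is $O(N^{2-1/(3k)})\le N^{2-1/(4k)}$ reads for large $N$. This proves the upper bound. ∎

### 2.4 Summary of the procedure

**Algorithm 1 (sampled ACV).**

1. Set $k$ and $n_{\rm s}$ as above, and draw $\lceil C/\varepsilon^2\rceil$ uniform indices $\mu$.
2. For each drawn $\mu$ and each class $a$, start from $\boldsymbol v=\boldsymbol e_{(\mu,a)}$. For $j=1,\dots,k$:
   - set $\boldsymbol v\leftarrow\Lambda^{-1}\Phi\operatorname{Sp}\big(\Phi^\top\operatorname{Sp}(\boldsymbol v)\big)$;
   - store block $\mu$ of $\boldsymbol v$ as column $a$ of $\tilde H_{\mu,j}$.
3. Set $\tilde P_\mu=\sum_j\mathcal R_j\tilde H_{\mu,j}$, and replace it by $0$ if its norm exceeds $3/4$.
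4. Return the average of $\mathcal Q_\mu(\tilde P_\mu)$.

The number of arithmetic operations is also $O(N^{2-1/(3k)})$.

## 3 Hard datasets

We split the samples into two groups whose noise covariances have the same low-order spectral moments. One group nevertheless carries more of the leverage. The LOO error depends on which group this is, while the fit does not.

### 3.1 Construction

We begin with a moment-matching construction of a standard kind (see Wu and Yang, 2019).

**Lemma 3.** *For $k\ge1$ and $0<\rho\le1/4$ there are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[\rho,1]$ with equal moments up to order $k$, such that $\pi_1(\{0\})=0$ and $\pi_0(\{0\})\ge e^{-3k\sqrt\rho}$. For every $\zeta>0$,*
$$\int\frac{s}{s+\zeta}\,d(\pi_1-\pi_0)\ge\exp\Big(-3k\sqrt\rho-\frac\zeta\rho\,(1+3k\sqrt\rho)\Big).\tag{3}$$

*Proof.* Take the nodes $s_i=\rho+(1-\rho)\sin^2(\pi i/2k)$, $0\le i\le k$. Let $\omega_i$ be their Lagrange weights for extrapolation to $0$. The weights alternate in sign, so
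$$\Theta:=\sum_i|\omega_i|=T_k\Big(\frac{1+\rho}{1-\rho}\Big)\le\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big)^k\le e^{3k\sqrt\rho}.$$
The signed measure with mass $1$ at $0$ and $-\omega_i$ at $s_i$ annihilates polynomials of degree at most $k$. Let $\pi_0$ and $\pi_1$ be its positive and negative parts, multiplied by $2/(1+\Theta)\ge1/\Theta$.

By the interpolation error formula for $\zeta/(s+\zeta)$, the left side of (3) equals
$$\frac{2}{1+\Theta}\prod_i\frac{s_i}{s_i+\zeta}\ge\Theta^{-1}\exp\Big(-\zeta\sum_i\frac1{s_i}\Big).$$
Since $s_i\ge\rho+i^2/(2k^2)$, comparison with an integral gives $\sum_i1/s_i\le(1+3k\sqrt\rho)/\rho$. ∎

Let $N$ be a power of four, $g$ the largest power of four not exceeding $\log N$, and $n=N/g$. Fix $k\ge2$, $\rho\in(0,1/4]$, $\delta\in(0,1]$, and numbers $\bar u_1>0\ge\bar u_2$. Choose integers $m,r$ with $L-1$ dividing $m$, $\lim m/n\in(1,\infty)$ and $\lim r/n\in(0,1)$.

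**The hidden part.** For the groups $\tau=1,2$, define the $m\times n$ matrices
$$Y_\tau=\delta Z_\tau+\frac1{\sqrt n}\sum_{l=1}^r\sqrt{s_{\tau l}}\;\boldsymbol\xi_{\tau l}\boldsymbol v_{\tau l}^\top,\tag{4}$$
and stack them into $Y\in\mathbb R^{2m\times n}$. Here $Z_\tau$ is standard Gaussian, $\boldsymbol\xi_{\tau l}$ and $\boldsymbol v_{\tau l}$ are uniform sign vectors, and everything is independent. We call each summand a *spike* and $s_{\tau l}$ its *strength*.

In **ensemble $\tau$**, group $\tau$ draws its strengths from $\pi_1$ and the other group draws them from $\pi_0$. In both ensembles every entry has variance $\sigma^2=\delta^2+(r/n)\int s\,d\pi_0\in[\delta^2,2]$. We always choose the parameters so that
$$\text{w.h.p. at most $n$ strengths are non-zero.}\tag{5}$$

**The visible part.** Give label $1$ to the rows of group 1, and divide group 2 equally among the labels $2,\dots,L$. Let $\Pi_y$ project $\mathbb R^{2m}$ onto vectors that are constant on classes, and let $\Pi_n$ project $\mathbb R^n$ onto constants. Let $\bar{\boldsymbol u}\in\mathbb R^{2m}$ equal $\bar u_\tau$ on group $\tau$. With another independent standard Gaussian matrix $Z_0$, set
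$$D=(I-\Pi_y)Z_0(I-\Pi_n)+n^{-1/2}\bar{\boldsymbol u}\mathbf 1^\top.$$

**The data.** Let $K$ be the $g\times g$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. It is a symmetric sign matrix with $K^2=gI$ and $K\mathbf 1=\sqrt g\,\mathbf 1$. It commutes with the projection $\Pi$ of $\mathbb R^g$ onto constants. Define
$$X=\sigma^{-1}Y\otimes K(I-\Pi)+D\otimes K\Pi.\tag{6}$$
This has $M=2mg$ rows, which inherit their groups and labels from the first Kronecker factor. Given $D$, each entry of $X$ is determined by one entry of $Y$.

When only $\boldsymbol w_1$ is non-zero, the losses in the two groups are
$$\ell_1(u)=\log(e^u+L-1)-u,\qquad\ell_2(u)=\log(e^u+L-1).$$
Put $b_\tau=\ell_\tau'(\bar u_\tau)$ and $F_\tau=\ell_\tau''(\bar u_\tau)$, and choose
$$\lambda=-\frac{M}{2\sqrt N}(\bar u_1b_1+\bar u_2b_2)>0.$$

Finally, let $F$ be the $2m\times2m$ diagonal matrix equal to $F_\tau$ on group $\tau$. Let $P^Y$ be the projection onto the column space of $F^{1/2}Y$, and let $h_\tau$ be the average of its diagonal over group $\tau$. Almost surely $Y$ has rank $n$, so $h_1+h_2=n/m$.

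### 3.2 The fit and the LOO error

We need the following estimates, which are proved in Appendix A.

**Lemma 4.** *Under (5), in either ensemble, the following hold w.h.p.*

- *(a) The singular values of $Y$ lie in $[c\delta\sqrt n,C\sqrt n]$, and those of $D$ lie in $[c\sqrt n,C\sqrt n]$. Here $c,C$ depend only on $\lim m/n$ and $\bar u_1,\bar u_2$.*
- *(b) For $A=Y/\sigma$ and $A=D$, the entries of $A$ are $O(\sqrt{\log n})$. Those of $A^\top A/2m-I$ and $AA^\top/n-I$ are $O(n^{-1/2}\log n)$.*
- *(c) Up to $O(n^{-1/2}\log n)$ in each entry, $P^Y$ is diagonal and equals $h_\tau$ on group $\tau$. The entries of $(Y^\top FY)^{-1}Y^\top$ are $O(n^{-1}\log n)$.*
- *(d) $h_1=\mathbb Eh_1+o(1)$. The eigenvalue distribution functions of $Y^\top Y$ and $D^\top D$ are uniformly within $N^{-1/3}$ of their means.*

**Lemma 5.** *Under (5), the dataset (6) w.h.p. satisfies (R1)–(R3) with $\kappa=C_1/\delta^2$, where $C_1$ depends only on $L$, $\lim m/n$ and $\bar u_1,\bar u_2$. On this event the free information can be taken deterministic and the same in both ensembles. Moreover $\|P_\mu\|=h_\tau+o(1)$ on group $\tau$, and*
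$$\epsilon_{\rm LOO}=\frac12\sum_{\tau=1}^2\ell_\tau\Big(\bar u_\tau+\frac{b_\tau}{F_\tau}\,\frac{h_\tau}{1-h_\tau}\Big)+o(1).\tag{7}$$

*Proof.* We work on the event of Lemma 4.

*The full solution.* For every $\boldsymbol z\in\mathbb R^{2m}$ that is constant on classes, (6) gives
$$X\mathbf 1=\sqrt N\,\bar{\boldsymbol u}\otimes\mathbf 1,\qquad X^\top(\boldsymbol z\otimes\mathbf 1)=\sqrt{g/n}\,(\bar{\boldsymbol u}^\top\boldsymbol z)\,\mathbf 1.\tag{8}$$
Take $\hat{\boldsymbol w}_1=N^{-1/2}\mathbf 1$ and $\hat{\boldsymbol w}_a=0$ for $a\ge2$. By (8), the class-1 overlap is $\bar u_\tau$ on group $\tau$, and the loss gradient in $\boldsymbol w_1$ is $-\lambda\mathbf 1$. The gradients for $a\ge2$ are equal to each other, and the $L$ gradients sum to zero. Each of them is thus $\lambda\mathbf 1/(L-1)$.

The optimality conditions therefore hold, with strict inequality for the inactive weights when $L\ge3$. All minimizers of (1) have the same class probabilities, hence the same gradient, and so they vanish for $a\ge2$. Uniqueness follows because $X$ has full column rank, as we check next.

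*Conditions (R1) and (R3).* We have
$$G=X^\top(F\otimes I)X=g\big[\sigma^{-2}Y^\top FY\otimes(I-\Pi)+D^\top FD\otimes\Pi\big],\tag{9}$$
and analogous formulas hold for $X^\top X$ and $XX^\top$. Lemma 4(b) gives (R1). Lemma 4(a) places the eigenvalues of $G$ between constant multiples of $\delta^2N/\sigma^2$ and $N/\sigma^2$. This gives (R3) with a deterministic $\Lambda$.

Exchanging the groups shows that $Y^\top Y$ has the same law in both ensembles. By Lemma 4(d), the common mean spectral distribution of $X^\top X/M$ is therefore admissible free information.

*The LOO solutions.* Define $P^D$ in the same way as $P^Y$. From (6) and (9),
$$(F^{1/2}\otimes I)XG^{-1}X^\top(F^{1/2}\otimes I)=P^Y\otimes(I-\Pi)+P^D\otimes\Pi,$$
$$G^{-1}X^\top=g^{-1}\big[\sigma(Y^\top FY)^{-1}Y^\top\otimes(I-\Pi)K+(D^\top FD)^{-1}D^\top\otimes\Pi K\big].$$
The entries of $\Pi$, $\Pi K$ and $(I-\Pi)K$ are bounded by $1/g$, $1/\sqrt g$ and $2$, respectively. Fix a sample $\mu$ in group $\tau$. The first identity and Lemma 4(c) give
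$$h:=\|P_\mu\|=F_\tau\boldsymbol x_\mu^\top G^{-1}\boldsymbol x_\mu=h_\tau+O(1/g).$$
This is bounded away from $1$, since $h_\tau\le n/m$. For $\boldsymbol\Delta=b_\tau G^{-1}\boldsymbol x_\mu/(1-h)$, the two identities and Lemma 4(a),(c) give, uniformly in $\mu$,
$$\|\boldsymbol\Delta\|_\infty=O\Big(\frac1{g\sqrt N}\Big),\qquad\max_{\nu\ne\mu}|\boldsymbol x_\nu^\top\boldsymbol\Delta|=O(1/g),\qquad\|X\boldsymbol\Delta\|=O(1).\tag{10}$$

Consider the smooth convex function
$$f(\boldsymbol w)=\sum_{\nu\ne\mu}\ell_{\tau(\nu)}(\boldsymbol x_\nu^\top\boldsymbol w)+\lambda\mathbf 1^\top\boldsymbol w.$$
At $\hat{\boldsymbol w}_1$ its gradient is $-b_\tau\boldsymbol x_\mu$ and its Hessian is $G-F_\tau\boldsymbol x_\mu\boldsymbol x_\mu^\top\succeq(1-h)G$. Thus $\boldsymbol\Delta$ is its Newton step. The third derivatives of $\ell_\tau$ are bounded, so (10) yields
$$\|\nabla f(\hat{\boldsymbol w}_1+\boldsymbol\Delta)\|\le C\,\|X\|\,\|X\boldsymbol\Delta\|\max_{\nu\ne\mu}|\boldsymbol x_\nu^\top\boldsymbol\Delta|=O(\sqrt N/g).$$
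On the ball of radius $N^{-1/2}$ around $\hat{\boldsymbol w}_1+\boldsymbol\Delta$ all overlaps are bounded, so $\nabla^2f\succeq\Omega(N)I$ there. Hence $f$ has a minimizer $\boldsymbol w^*$ within Euclidean distance $O(1/(g\sqrt N))$ of the center. By (10), all coordinates of $\boldsymbol w^*$ are positive. The LOO optimality condition for $\boldsymbol w_1$ thus holds at $(\boldsymbol w^*,0,\dots,0)$.

For $L\ge3$ we must also check the other classes. They have equal probabilities and, by (8), equal feature sums before $\mu$ is removed. Their LOO gradients therefore differ pairwise by $0$ or $\pm\boldsymbol x_\mu$, and they sum to $\lambda\mathbf 1$. Each coordinate is $\lambda/(L-1)+O(\log N)$, which lies in $(-\lambda,\lambda)$ because $\lambda=\Omega(\sqrt N)$. So $(\boldsymbol w^*,0,\dots,0)$ is the LOO solution, and it is unique as before.

Finally,
$$\boldsymbol x_\mu^\top\boldsymbol w^*=\bar u_\tau+\frac{b_\tau}{F_\tau}\frac h{1-h}+O(1/g).$$
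Since $C_\mu=(h/F_\tau)\boldsymbol e_1\boldsymbol e_1^\top$, the first two terms are exactly the class-1 component of (2), whose other components vanish. As $g\ge(\log N)/4$, we obtain (R2) and (7). ∎

The fit therefore carries no information about the ensemble. The next lemma, proved in Appendix B, says that a subquadratic number of reads carries almost none.

**Lemma 6.** *For any adaptive randomized algorithm reading at most $N^{2-2/k}$ entries of (6), the output distributions in the two ensembles are at total variation distance $o(1)$.*

### 3.3 When does every cheap formula fail?

We now prove Theorem 1. Let $L=2$ and $0<\eta\le1/7$. Take $k\ge2/\gamma$, and take $\rho$ so small that $\pi_0(\{0\})>1-\eta$. Set
$$m=\lceil(1+\eta)n\rceil,\qquad r=\lfloor(1-\eta)n\rfloor,\qquad\bar u_1=\frac3\eta,\qquad\bar u_2=-\frac1{16\eta}.$$
We choose $\delta$ last.

Consider ensemble $\tau$, and let $\tau'$ be the other group. W.h.p. group $\tau'$ has at most $\eta n$ non-zero strengths, so (5) holds. Let $\mathcal V$ consist of the vectors in the span of the $\boldsymbol v_{\tau l}$ that are orthogonal to every $\boldsymbol v_{\tau'l}$ of non-zero strength.

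The matrices with columns $\boldsymbol v_{\tau l}$ and $\boldsymbol\xi_{\tau l}$ w.h.p. have smallest singular values $\Omega(\sqrt n)$ (see Appendix A). All strengths in group $\tau$ are at least $\rho$. Hence $\dim\mathcal V\ge r-\eta n$, and for some $c_\eta>0$ and all $\boldsymbol w\in\mathcal V$,
$$\|Y_\tau\boldsymbol w\|\ge(c_\eta\sqrt\rho-3\delta)\sqrt n\,\|\boldsymbol w\|,\qquad\|Y_{\tau'}\boldsymbol w\|\le3\delta\sqrt n\,\|\boldsymbol w\|.$$
For a small enough fixed $\delta$, every vector in $F^{1/2}Y\mathcal V$ has at least a fraction $1-\eta$ of its squared norm in group $\tau$. Summing over an orthonormal basis of this space gives, for large $n$,
$$(1-3\eta)n\le(1-\eta)(r-\eta n)\le mh_\tau\le n.$$
Consequently
$$\frac1{8\eta}\le\frac{h_\tau}{1-h_\tau}\le\frac1\eta,\qquad\frac{h_{\tau'}}{1-h_{\tau'}}\le1.$$

For two classes, $|b_\tau|/F_\tau=1+e^{-|\bar u_\tau|}\in[1,2]$. Call $u$ the margin in group 1 and $-u$ the margin in group 2. In ensemble 1, the margins in (7) are at least $1/\eta$ and $1/(16\eta)-2$, so
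$$\epsilon_{\rm LOO}\le e^{2-1/(16\eta)}+o(1).$$
In ensemble 2, the margin of group 2 is at most $-1/(16\eta)$, so
$$\epsilon_{\rm LOO}\ge\frac1{32\eta}-o(1).$$
Taking $\eta$ small proves item 2 of the theorem. Items 1 and 3 are Lemmas 5 and 6. ∎

The same margins show that, for small $\eta$, LOO classifies every sample correctly in the first ensemble and misclassifies an entire class in the second.

### 3.4 On the optimal exponent

It remains to prove the lower bound of Theorem 2. Set
$$\bar u_1=1,\qquad\bar u_2=0,\qquad r=n/4,\qquad m=Bn,\qquad\rho=\delta^2\le1/4.$$
Here $B$ is a multiple of $L-1$ with $B\ge24/F_*$, where $F_*=\min(F_1,F_2)\le1/4$. Condition (5) is automatic, and w.h.p. the datasets are mild and regular with $\alpha=2B$.

Since $h_2=1/B-h_1$, the main term of (7) is a function $\Psi(h_1)$ on $[0,1/B]$. At $h_\tau=0$, the derivative of the $\tau$th summand is $b_\tau^2/F_\tau$. This equals $(L-1)/e$ for $\tau=1$ and $1/(L-1)$ for $\tau=2$, and these numbers differ for every integer $L$. We may therefore fix $B$, depending only on $L$, so that $|\Psi'|\ge c$ throughout $[0,1/B]$. We need to show that $\mathbb Eh_1$ differs between the ensembles.

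**The effect of one spike.** Fix a spike $(s,\boldsymbol\xi,\boldsymbol v)$ in group $\tau$, and condition on all other strengths. The estimates below are uniform in those strengths. Let $\Gamma$ be $F^{1/2}Y$ with this spike removed, let $S=\Gamma^\top\Gamma$, and let $P_0$ project onto the column space of $\Gamma$. Let $E$ be the coordinate projection onto group $\tau$, and let $\boldsymbol f$ be $\sqrt{F_\tau/n}\,\boldsymbol\xi$ padded with zeros. Put
$$\boldsymbol z=\Gamma S^{-1}\boldsymbol v,\qquad\boldsymbol f_\perp=(I-P_0)\boldsymbol f,$$
$$\beta_1=\frac{\|E\boldsymbol z\|^2}{\|\boldsymbol z\|^2},\qquad\beta_2=\frac{\|E\boldsymbol f_\perp\|^2}{\|\boldsymbol f_\perp\|^2},\qquad\zeta=\frac1{\|\boldsymbol z\|^2\|\boldsymbol f_\perp\|^2}.$$
None of these depends on $s$.

The column spaces of $\Gamma$ and $\Gamma+\sqrt s\boldsymbol f\boldsymbol v^\top$ both contain $\Gamma(\boldsymbol v^\perp)$. Its orthogonal complements in them are spanned, respectively, by
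$$\boldsymbol z\qquad\text{and}\qquad\omega\boldsymbol z+\sqrt s\,\|\boldsymbol z\|^2\boldsymbol f_\perp,\qquad\text{where }\omega=1+\sqrt s\,\boldsymbol z^\top\boldsymbol f.$$
Adding the spike therefore changes $mh_\tau$ by exactly
$$\frac{(\beta_2-\beta_1)s/\zeta+2\omega\sqrt s\,\boldsymbol z^\top E\boldsymbol f_\perp}{\omega^2+s/\zeta}\in[-1,1].\tag{11}$$
The following four estimates hold w.h.p.

(i) Projecting away the $r$ left spike vectors of the other group $\tau'$ leaves only Gaussian noise. Hence
$$\sigma_{\min}(Y_{\tau'})\ge\delta(\sqrt{m-r}-2\sqrt n)\ge\delta\sqrt{m/2}.$$
In particular $\|S^{-1}\|=O(1/n)$ and $\|\boldsymbol z\|=O(1)$.

(ii) The vectors orthogonal to all right spike vectors of $\Gamma$ form a space of dimension at least $n/2$. On this space the quadratic form of $S$ is at most $\delta^2(\sqrt{2m}+2\sqrt n)^2/4\le\delta^2m$ times the squared norm. Thus $\operatorname{tr}S^{-1}\ge1/(2\delta^2B)$. Given $\Gamma$, the quantity $\|\boldsymbol z\|^2=\boldsymbol v^\top S^{-1}\boldsymbol v$ has mean $\operatorname{tr}S^{-1}$ and variance $O(1/n)$. So $\|\boldsymbol z\|^2\ge1/(3\delta^2B)$.

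(iii) We have $\|\boldsymbol f\|^2=F_\tau B$, while $\boldsymbol f^\top P_0\boldsymbol f$ has conditional mean at most $F_\tau$ and variance $O(1/n)$. So $\|\boldsymbol f_\perp\|^2\ge F_\tau(B-2)$, and (ii) gives $\zeta\le4\delta^2/F_*$. Since $\boldsymbol f^\top E\boldsymbol f_\perp=\|\boldsymbol f_\perp\|^2$, Cauchy–Schwarz gives $\beta_2\ge1-2/B$.

(iv) Since $\|S^{-1}\boldsymbol v\|^2\ge\|\boldsymbol z\|^4/n$, estimates (i) and (ii) give
$$1-\beta_1=\frac{F_{\tau'}\|Y_{\tau'}S^{-1}\boldsymbol v\|^2}{\|\boldsymbol z\|^2}\ge\frac{F_*\delta^2m}{2n}\|\boldsymbol z\|^2\ge\frac{F_*}6.$$
Together with (iii), this yields $\beta_2-\beta_1\ge F_*/12$.

Given $\Gamma$ and $\boldsymbol v$, both $\boldsymbol z^\top\boldsymbol f$ and $\boldsymbol z^\top E\boldsymbol f_\perp$ are linear in $\boldsymbol\xi$, with mean square at most $\|\boldsymbol z\|^2/n$. So w.h.p., uniformly in $s\in[0,1]$, expression (11) equals
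$$(\beta_2-\beta_1)\frac s{s+\zeta}+o(1).$$
Now apply (3), in which $\zeta/\rho\le4/F_*$. Because (11) is bounded, the exceptional event contributes $o(1)$. Changing the law of one strength in group $\tau$ from $\pi_0$ to $\pi_1$ thus raises $\mathbb E[mh_\tau]$ by at least $ce^{-Ck\delta}-o(1)$.

**Summing over spikes.** Pass from ensemble 2 to ensemble 1 one strength at a time. Since $h_1+h_2$ is fixed, each of the $2r$ steps raises $\mathbb E[mh_1]$ by at least this amount. By Lemma 4(d), formula (7) and $|\Psi'|\ge c$, the LOO errors of the two ensembles concentrate around values that differ by at least $c_2e^{-C_2k\delta}$. The constants $c_2,C_2$ depend only on $L$.

Given $\kappa\ge\kappa_0:=4C_1$ and $\varepsilon$, choose
$$\delta=\sqrt{C_1/\kappa},\qquad k=\Big\lfloor\frac{\log(1/\varepsilon)}{2C_2\delta}\Big\rfloor.$$
If $\varepsilon_0$ is small enough, then $k\ge2$ and the gap is at least $c_2\sqrt\varepsilon>3\varepsilon$. An estimator with accuracy $\varepsilon$ would distinguish the ensembles with advantage $1/3-o(1)$. Lemma 6 gives $Q(N)>N^{2-2/k}$, and $k\ge c\sqrt\kappa\log(1/\varepsilon)$. This completes the proof of Theorem 2. ∎

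## 4 Conclusion

We have measured how much of the data a CV formula must read after the model has been fitted. Nearly equal norms, weak correlations, an approximately known spectrum and a constant active set do not suffice for a linear-cost formula. On mild regular datasets, the best saving in the exponent relative to a full pass is of order $1/(\sqrt\kappa\log(1/\varepsilon))$. On general regular datasets, a polynomial saving that is uniform in $\kappa$ permits arbitrarily large errors. A guarantee for SAACV, or for a successor of the same cost, therefore needs further assumptions, such as a sampling model.

Our lower bounds count entries, so they do not restrict methods that make a full pass over the data. Algorithm 1 shows that the order of the saving is attainable, but its constants are large and we make no claim about its practical speed. The exact constant in the exponent remains open.

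## Appendix A: Random matrix estimates

We use the Hoeffding, Bernstein, Hanson–Wright and bounded-differences inequalities (Vershynin, 2018), and two facts about $n_1\times n_2$ matrices with $n_1\ge n_2$.

- For standard Gaussian entries, all singular values are within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- For independent signs with $\lim n_2/n_1\in(0,1)$, the extreme singular values are w.h.p. $\sqrt{n_1}\pm\sqrt{n_2}+o(\sqrt{n_1})$ (Bai and Yin, 1993).

**Proof of Lemma 4.** (a) The upper bound for $Y$ follows from these facts and (4). For the lower bound, project away the left spike vectors of non-zero strength. By (5), what remains is $\delta$ times a Gaussian matrix with at least $2m-n$ rows and $n$ columns. The matrix $D$ is the orthogonal direct sum of a $(2m-L)\times(n-1)$ Gaussian matrix and a rank-one matrix with singular value $\|\bar{\boldsymbol u}\|$.

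(b) Condition on the strengths and the $\boldsymbol v_{\tau l}$. The rows of $Y$ are then independent. W.h.p. each is the image of a vector of independent Gaussians and signs under a matrix of bounded norm. In group $\tau$ their covariance is
$$\Sigma_\tau=\delta^2I+n^{-1}\sum_ls_{\tau l}\boldsymbol v_{\tau l}\boldsymbol v_{\tau l}^\top.$$
By Hoeffding's inequality, the entries of $\Sigma_\tau-\sigma^2I$ are $O(\sqrt{\log n/n})$. Now apply sub-Gaussian tails to single entries and to inner products of distinct rows, Bernstein's inequality to inner products of columns, and Hanson–Wright to row norms. A union bound proves the claims for $Y$. The same argument applies to $Z_0$, and $D-Z_0$ has entries $O(\sqrt{\log n/n})$.

(c) Keep this conditioning. Let $\boldsymbol\varphi_\mu$ be the rows of $F^{1/2}Y$, and put $S=Y^\top FY$ and $S_\mu=S-\boldsymbol\varphi_\mu\boldsymbol\varphi_\mu^\top$. The argument for (a), with a union bound, gives $\max_\mu\|S_\mu^{-1}\|=O(1/n)$. Also
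$$S^{-1}\boldsymbol\varphi_\mu=\frac{S_\mu^{-1}\boldsymbol\varphi_\mu}{1+\boldsymbol\varphi_\mu^\top S_\mu^{-1}\boldsymbol\varphi_\mu}.$$
The vector $\boldsymbol\varphi_\mu$ is sub-Gaussian and independent of the other rows. Hence, uniformly in $i$ and $\nu\ne\mu$,
$$\boldsymbol e_i^\top S_\mu^{-1}\boldsymbol\varphi_\mu=O(n^{-1}\log n),\qquad\boldsymbol\varphi_\nu^\top S_\mu^{-1}\boldsymbol\varphi_\mu=O(n^{-1/2}\log n).$$
Hanson–Wright gives
$$\boldsymbol\varphi_\mu^\top S_\mu^{-1}\boldsymbol\varphi_\mu=F_\tau\operatorname{tr}(\Sigma_\tau S_\mu^{-1})+O(n^{-1/2}\log n).$$
Replacing $S_\mu$ by $S$ changes the trace by $O(1/n)$. The diagonal of $P^Y$ is therefore constant on each group up to the stated error.

(d) Regard the spikes and the columns of the Gaussian matrices as $O(n)$ independent variables. Resampling one of them changes $Y$ or $D$ by rank at most two. This changes $mh_1$ by at most $2$, and each eigenvalue distribution function by at most $2/n$. The bounded-differences inequality proves the first claim. Applying it to the values and left limits at $N$ equally spaced quantiles of each mean distribution proves the second. ∎

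## Appendix B: Adaptive reading

The main step shows that the response of an algorithm to one spike is an analytic function of its amplitude, bounded on a large disc.

**Lemma 7.** *Let $m=O(n)$ and $1\le d\le mn$. Suppose a deterministic adaptive algorithm reads $d$ distinct entries of the $m\times n$ matrix $Z+\theta\boldsymbol\xi\boldsymbol v^\top$, where $Z$ is standard Gaussian and $\boldsymbol\xi,\boldsymbol v$ are independent uniform sign vectors. Its acceptance probability extends to an even entire function $a(\theta)$. For large $n$,*
$$|a(\theta)|\le4\qquad\text{for all complex }\theta\text{ with }|\theta|\le R:=d^{-1/4}(\log n)^{-3}.$$

*Proof.* View the $t$th position read as an edge $e_t=\{\mu_t,i_t\}$ of the complete bipartite graph on rows and columns. For $\mathcal E\subseteq\{1,\dots,d\}$, let $\partial\mathcal E$ be the set of vertices of odd degree in $\{e_t:t\in\mathcal E\}$.

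At $\theta=0$ the answers $z_t$ are independent standard Gaussians. All expectations below refer to this law. Put
$$\chi_t=\operatorname{sign}z_t,\qquad A_t=e^{-\theta^2/2}\cosh(\theta|z_t|),\qquad A_t'=e^{-\theta^2/2}\sinh(\theta|z_t|).$$
The likelihood ratio has the high-temperature expansion familiar from the Ising model:
$$\mathcal L(\theta)=\mathbb E_{\boldsymbol\xi,\boldsymbol v}\prod_t(A_t+\xi_{\mu_t}v_{i_t}\chi_tA_t')=\sum_{\partial\mathcal E=\emptyset}\ \prod_{t\in\mathcal E}\chi_tA_t'\prod_{t\notin\mathcal E}A_t.$$
The function $a(\theta)=\mathbb E[\mathbf 1_{\rm accept}\mathcal L(\theta)]$ is entire by Gaussian integrability, and even by the symmetry $\boldsymbol\xi\to-\boldsymbol\xi$. It suffices to bound $\mathbb E|\mathcal L(\theta)|$.

*Step 1: removing the magnitudes.* Set
$$p=\log((d+1)mn),\qquad\omega=\frac1{12p\,d^{1/4}},\qquad J_t=\max(|A_t|,|A_t'|/\omega).$$
For $|\theta|\le R$ and $|z_t|\le\log n$ we have $|\tanh(\theta z_t)|\le\omega$, so $J_t=|A_t|$. A direct calculation gives $\mathbb E|A_t|^2=\cosh(|\theta|^2)$. The event $|z_t|>\log n$ contributes less than any negative power of $n$. Thus $\mathbb EJ_t^2\le1+1/d$ for large $n$, and
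$$\mathbb E\prod_tJ_t\le\sqrt e<2.\tag{12}$$

Condition on all the $|z_t|$. The signs $\chi_t$ remain independent and uniform, and $e_t$ depends only on earlier signs. The expected modulus of $\mathcal L/\prod_tJ_t$ is convex in each of the numbers $A_t/J_t$, which lie in the unit disc. For an upper bound we may therefore move them to the unit circle, and then factor them out. It remains to show that
$$\mathbb E\Big|\sum_{\partial\mathcal E=\emptyset}\omega^{|\mathcal E|}\prod_{t\in\mathcal E}\chi_t\beta_t\Big|\le2\tag{13}$$
for all deterministic complex $\beta_t$ with $|\beta_t|\le1$.

*Step 2: square-root cancellation under adaptivity.* We use induction on the degree through martingales, as in Girish et al. (2021), but normalize by the number of terms present. For a vertex set $S$, let $T_{j,S}(t)$ be the sum of $\prod_{i\in\mathcal E}\chi_i\beta_i$ over all $\mathcal E\subseteq\{1,\dots,t\}$ with $|\mathcal E|=j$ and $\partial\mathcal E=S$. Let $V_{j,S}(t)$ be the number of such sets, and put
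$$U_{j,S}=\max_t\frac{|T_{j,S}(t)|}{\sqrt{V_{j,S}(t)}},\qquad0/0:=0.$$
We claim that
$$\|U_{j,S}\|_{L^p}\le(4p)^j.\tag{14}$$
This is clear for $j=0$. For $j\ge1$,
$$T_{j,S}(t)-T_{j,S}(t-1)=\chi_t\beta_t\,T_{j-1,S\triangle e_t}(t-1),$$
$$V_{j,S}(t)-V_{j,S}(t-1)=V_{j-1,S\triangle e_t}(t-1).$$
In particular $V_{j,S}(t)$ is non-decreasing and is determined by $\chi_1,\dots,\chi_{t-1}$.

For $0\le l\le d$, keep only the increments of $T_{j,S}$ at times when $V_{j,S}(t)\le2^l$. Their partial sums form a martingale $T^{(l)}$ whose square function is at most $2^{l/2}\max_eU_{j-1,S\triangle e}$. The maximum is over the $mn$ edges. Whenever $2^{l-1}<V_{j,S}(t)\le2^l$, we have $T_{j,S}(t)=T^{(l)}(t)$. Therefore
$$U_{j,S}\le\sqrt2\,\max_l\,2^{-l/2}\max_t|T^{(l)}(t)|.$$
For $p\ge2$, the $L^p$ norm of the maximal function of a complex martingale is at most $p$ times that of its square function (Burkholder, 1988). Bounding the maxima over $l$ and $e$ by sums of $p$th powers gives
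$$\|U_{j,S}\|_{L^p}\le\sqrt2\,p\,\big((d+1)mn\big)^{1/p}(4p)^{j-1}=\sqrt2\,e\,p\,(4p)^{j-1}\le(4p)^j.$$

*Step 3: counting.* A bipartite graph with $d$ edges has at most $d^l$ cycles of length $2l$, since such a cycle is determined by an ordered list of $l$ alternate edges. Every subgraph with all degrees even is an edge-disjoint union of cycles. With $x=1/(2\sqrt d)$,
$$\sum_jV_{j,\emptyset}(d)\,x^j\le\exp\Big(\sum_{l\ge2}d^lx^{2l}\Big)=e^{1/12}.$$
Thus $V_{j,\emptyset}(d)\le e^{1/12}(2\sqrt d)^j$ for every outcome. By (14), the left side of (13) is at most
$$e^{1/24}\sum_{j\ge0}\big(4\sqrt2\,p\,\omega\,d^{1/4}\big)^j=\frac{e^{1/24}}{1-\sqrt2/3}<2.$$
Together with (12), this proves the lemma. ∎

**Proof of Lemma 6.** It suffices to bound the difference in acceptance probability, uniformly over algorithms with binary output. Fix the internal randomness and $D$. The algorithm then reads at most $d=\lfloor N^{2-2/k}\rfloor$ entries of $Y$, and $d\le mn$ for large $N$.

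Pass from one ensemble to the other by changing the law of one strength $s$ at a time. For one such step, condition on all other spikes and on the noise of the other group. After subtracting known terms and dividing by $\delta$, the algorithm reads entries of $Z+\theta\boldsymbol\xi\boldsymbol v^\top$ with $\theta^2=s/(\delta^2n)$. We may pad it to exactly $d$ distinct reads.

By Lemma 7 and Cauchy's estimate, $a(\theta)=\sum_ja_j\theta^{2j}$ with $|a_j|\le4R^{-2j}$. The moments of $\pi_0$ and $\pi_1$ agree up to order $k$, and $\delta^2nR^2=N^{1/k-o(1)}$. The step therefore changes the acceptance probability by at most
$$4\sum_{j>k}(\delta^2nR^2)^{-j}=N^{-1-1/k+o(1)}.$$
There are $2r\le2N$ steps, so the total change is $o(1)$. ∎

## References

- A. Auddy, H. Zou, K. Rahnama Rad and A. Maleki (2023). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629.
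- Z. D. Bai and Y. Q. Yin (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability* 21.
- P. C. Bellec (2025, 2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624 and arXiv:2611.21877.
- S. Bravyi, D. Gosset, D. Grier and L. Schaeffer (2021). Classical algorithms for Forrelation. arXiv:2102.06963.
- D. L. Burkholder (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- M. Dereziński, E. N. Epperly and R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- U. Girish, A. Tal and K. Wu (2021). Fourier growth of parity decision trees. arXiv:2103.11604.
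- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- P. Nobel, D. LeJeune and E. J. Candès (2024). RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781.
- T. Obuchi and Y. Kabashima (2018). Accelerating cross-validation in multinomial logistic regression with $\ell_1$-regularization. *JMLR* 19. arXiv:1711.05420.
- K. Rahnama Rad and A. Maleki (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B* 82. arXiv:1801.10243.
- A. A. Sherstov, A. A. Storozhenko and P. Wu (2020). An optimal separation of randomized and quantum query complexity. arXiv:2008.10223.
- W. T. Stephenson and T. Broderick (2020). Approximate cross-validation in high dimensions with guarantees. *AISTATS*. arXiv:1905.13657.
- A. Tal (2020). Towards optimal separations between quantum and randomized query complexities. *FOCS*. arXiv:1912.12561.
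- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- A. Wilson, M. Kasy and L. Mackey (2020). Approximate cross-validation: Guarantees for model assessment and selection. *AISTATS*. arXiv:2003.00617.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
- L. F. Yang (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
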